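\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\C{\mathcal{C}}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\Y{\mathcal{Y}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{The inverse problem for the distribution\\ of the overlapping function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The overlapping function $S_n$ is the length of the longest proper prefix of an $n$-string that is also a suffix. We ask what its limiting distribution $q_k=\lim_n\P(S_n=k)$ reveals about the source. Among i.i.d.\ sources over finite or countable alphabets, any infinitely many of the $q_k$ determine the letter probabilities up to permutation, while no fixed finite set of them does. Among stationary, irreducible and aperiodic finite Markov chains, the distribution determines the R\'enyi entropies of all orders and the Shannon entropy, though not the chain. The proofs read this information from stretched exponential corrections to $q_k$. For i.i.d.\ sources we compute the first of these corrections exactly.
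\end{abstract}
{\bf Running head} The inverse problem for the overlapping function\\
{\bf Subject class} 60C05, 60J10, 37A35, 68R15, 94A17

\section{Introduction}

Draw a string of $n$ letters from a stationary source, and let $S_n$ be the length of its longest proper prefix that is also a suffix. Then $T_n=n-S_n$ is the least period of the string, known in the study of Poincar\'e recurrence as its first return. For ergodic sources of positive entropy over a finite alphabet, $S_n/n$ tends to zero almost surely \cite{ACS,STV}. The large deviations of this ratio are governed by R\'enyi entropies \cite{AV,HV}.

The fluctuations are of order one. For equally likely letters, the probability of having no overlap was studied by Nielsen \cite{Ni}. Abadi and Lambert \cite{AL} proved that for independent letters with probabilities $p_a$ all the limits $q_k=\lim_n\P(S_n=k)$ exist, and that
\[
q_k=m_2^k-b_k ,\qquad m_2=\sum_a p_a^2 ,
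\]
where $b_k$ is an explicit series. Holub and Shallit \cite{HS} computed the $q_k$ to high precision in the uniform case. Abadi, Gallo and Rada-Mora \cite{AGR} extended the convergence to a class of $\beta$-mixing processes. They also related the Shannon entropy to the growth of the maximum of the $S_n$, which depends on their joint law. The overlap of two independent strings is treated in \cite{AL2}.

These works compute the distribution from the source. We study the opposite direction, which as far as we know has not been considered: \emph{how much of the source can be recovered from the numbers $q_k$?} Their decay rate gives $m_2$, that is, the R\'enyi entropy of order two. It is not clear that much more survives. The strings of bounded period, which carry the higher entropies for finite $n$, have no mass in the limit.

For independent letters the whole source survives. We prove that for a non-uniform source
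\[
q_k=m_2^k-\rho^{2k}\Big(\Lambda+c_k\,k^{3/4}e^{-c\sqrt k}\Big).
\]
Here $\rho$ is the largest letter probability, $\Lambda$ is a series involving the M\"obius function, and $c_k$ is of order one. The constant $c$ reveals the next largest letter probability. Each smaller letter appears at its own scale $\rho^{2k}e^{-c'\sqrt k}$. It follows that two different sources share only finitely many of the values $q_k$.

A Markov chain has the same $q_k$ as its time reversal, so it cannot be recovered. Our main theorem says that two finite, irreducible, aperiodic chains with the same $q_k$ nevertheless have the same R\'enyi entropy of every order. In particular they have the same Shannon entropy, so their two-sided shifts are isomorphic.

The Markov case needs a different argument, because contributions of the same stretched exponential size can cancel. A difference operator turns the correction term into a sum over the divisors of integers close to $k$. We separate these sums with the method of Erd\H{o}s for the multiplication table problem \cite{Er}, and then compare the spectra of the two chains.

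Section 2 fixes the notation, and Section 3 contains the statements and two examples. The lemmas are in Section 4 and the theorems are proved in Section 5. Section 6 shows what cannot be recovered.

\section{Notation and definitions}

A word is a finite string over the alphabet $\C$. Its length is $|w|$, and $\P(w)$ is the probability that the source begins with $w$. A non-empty word is \emph{primitive} if it is not a power of a shorter word. We write $u^{[n]}$ for the prefix of length $n$ of $uuu\cdots$. The M\"obius function is $\mu$, and $C$ denotes constants that may change from line to line.

\begin{defn}
A word $w$ has an \emph{overlap} of size $k$, $0\le k<|w|$, if its prefix and its suffix of length $k$ coincide. The largest such $k$ is $S(w)$. The variable $S_n$ is the value of $S$ on the first $n$ letters of the source.
\end{defn}

\begin{defn}
An \emph{independent source} has i.i.d.\ letters over a finite or countable alphabet. It is given by $\theta=(p_1\ge p_2\ge\cdots)$, completed with zeros if necessary, where $p_1<1$. We put $\rho=p_1$ and $m_t=\sum_ap_a^t$.

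A \emph{Markov source} is a stationary, irreducible, aperiodic Markov chain with finitely many states, at least two, and transition matrix $P$. Here $\rho<1$ is the largest geometric mean of the transition probabilities along a cycle. For real $t$, $m_t$ is the spectral radius of the matrix $(P(a,b)^t)$, zero entries being left equal to zero.
\end{defn}

The R\'enyi entropy of order $t\ne1$ is $(\log m_t)/(1-t)$. For a Markov source, $t\mapsto m_t$ is Tuncel's beta function \cite{Tu}. It is real analytic, and its derivative at $1$ is minus the Shannon entropy.

Throughout, $\xi=\rho^2$. Every path splits into cycles and a path of bounded length. Hence, for both kinds of source,
\begin{equation}\label{basic}
\P(uw)\le C\rho^{|w|}\,\P(u)\qquad\text{for all words }u,w .
\end{equation}
For $k\ge0$ and $\A\subset\C$ put
\[
Z_k=\sum_{|w|=k}\P(w)^2,\qquad b_k=\sum_{w:\,S(w)=k}\P(w)^2,\qquad
B_k(\A)=\sum_{u}\P\big(u^{[k+|u|]}\big)^2 ,
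\]
where $u$ runs over the primitive words with letters in $\A$.

An \emph{exponential polynomial} is a function on $\Z$ that is a finite linear combination of terms $n^m\eta^n$. The complex numbers $\eta\neq0$ are its \emph{bases}. We use the same words in several variables. The coefficients are determined by the values at large arguments. We also use the following consequence of the invertibility of confluent Vandermonde matrices.
\begin{itemize}
\item[(V)] If the bases lie in a given finite set and the degrees are bounded, there is $N$ such that the coefficients are fixed linear functions of the values at $0,\dots,N-1$.
\end{itemize}

\section{Results}

We begin with independent sources. Let $d$ be the number of letters of probability $\rho$, and put
\[
\Lambda=\sum_{f\ge1}\mu(f)\,\frac{d\rho^{2f}}{1-d\rho^{2f}} .
\]
For $\alpha,\nu>0$ define, with the principal branch of the power,
\[
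W_k(\alpha,\nu)=\sum_{m\in\Z:\ m\alpha/\nu\in\Z}
\Big(1-\frac{2\pi\ii m}{\nu}\Big)^{-5/2}e^{4\pi\ii m\sqrt{\alpha k/\nu}} .
\]
This equals $1$ if $\alpha/\nu$ is irrational, and otherwise it is a real periodic function of $\sqrt k$. For large $k$ it lies between two positive constants (Lemma \ref{laplace}). Finally, for $0<p<\rho$ take $\alpha=-\log(d\rho^2)$ and $\nu=2\log(\rho/p)$, and put
\[
\Delta_k(p)=\frac{\sqrt\pi\,(1-p^2/\rho^2)^2}{d\,(\alpha\nu)^{5/4}}\;W_k(\alpha,\nu)\;k^{3/4}e^{-2\sqrt{\alpha\nu k}} .
\]

\begin{teo}\label{expansion}
Consider an independent source. Then $\Lambda>0$, and the following hold as $k\to\infty$.
\begin{itemize}
\item[a)] If the source is uniform, then $q_k=m_2^k-\Lambda\rho^{2k}+O(\rho^{3k})$.
\item[b)] Otherwise, let $c$ be the number of letters of probability $p_{d+1}$. Then
\[
q_k=m_2^k-\Lambda\rho^{2k}-(c+o(1))\,\rho^{2k}\Delta_k(p_{d+1}) .
\]
\end{itemize}
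\end{teo}

\begin{rem}
Proposition 3.1 d) in the arXiv version of \cite{AL} states that $b_k\le m_4^{k+1}/(1-m_2)$. This fails for large $k$, since $m_4<\rho^2$ and a constant word already gives $b_k\ge\rho^{2k+2}$. Theorem \ref{expansion} gives the correct order.
\end{rem}

The next theorem locates the first difference between two sources. Primes refer to the second source.

\begin{teo}\label{iid}
Let $\theta\ne\theta'$ be independent sources. Then $q_k=q_k'$ for only finitely many $k$.

More precisely, if $m_2\ne m_2'$, then $q_k/q_k'$ tends to $0$ or to $\infty$. Suppose that $m_2=m_2'$, and that $p_i>p_i'$ at the first index $i$ where $\theta$ and $\theta'$ differ.
\begin{itemize}
\item[a)] If $p_i=\rho$, then $(q_k'-q_k)/\rho^{2k}$ has a positive limit.
\item[b)] If $p_i<\rho$, let $c>c'\ge0$ be the multiplicities of the value $p_i$ in $\theta$ and $\theta'$. Then
\[
q_k'-q_k=(c-c'+o(1))\,\rho^{2k}\Delta_k(p_i) .
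\]
\end{itemize}
\end{teo}

Our main result concerns Markov sources. The two chains may have different numbers of states, and may have forbidden transitions.

\begin{teo}\label{markov}
Consider two Markov sources, with $\rho\ge\rho'$. Suppose that
\begin{equation}\label{hyp}
q_k-q_k'=O\big(\rho^{2k}e^{-K\sqrt k}\big)\qquad\text{for every }K>0 .
\end{equation}
Then $m_t=m_t'$ for all real $t$.
\end{teo}

Friedman and Ornstein \cite{FO} proved that two-sided mixing finite Markov shifts of equal entropy are isomorphic as measure-preserving systems. This gives the last assertion of the following corollary.

\begin{cor}
Two Markov sources with $q_k=q_k'$ for all large $k$ have the same R\'enyi entropies of all orders and the same Shannon entropy. Their two-sided shifts are isomorphic.
\end{cor}

\subsection{Examples}

\begin{ex}[Fair coin]
Here $q_k=2^{-k}-\Lambda4^{-k}+O(8^{-k})$, with
\[
\Lambda=\sum_{f\ge1}\frac{\mu(f)}{2^{2f-1}-1}=0.823295\ldots
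\]
The value $q_{10}=0.00097577734413\ldots$ computed in \cite{HS} gives $4^{10}(2^{-10}-q_{10})=0.823295\ldots$
\end{ex}

\begin{ex}[Biased coin]
Let $\theta=(p,1-p)$ with $p>1/2$. Then $\Lambda=p^2$, and $m_2^k-p^{2k+2}-q_k$ has the order of
\[
p^{2k}\,k^{3/4}\exp\Big(-4\sqrt{k\,\log\tfrac1p\,\log\tfrac p{1-p}}\,\Big).
\]
For $p=2/3$ the ratio of these two quantities converges, because $\alpha/\nu$ is irrational. For $p=(\sqrt5-1)/2$ one has $\alpha=\nu$, and the ratio oscillates.
\end{ex}

\section{Tools for the proofs}

For independent sources the first lemma is Theorem 3.1 d) of \cite{AL}; see \cite{AGR,AL2} for dependent ones. We include a proof, since we allow forbidden transitions.

\begin{lem}\label{limit}
For both kinds of source and all $k\ge0$, the limit $q_k$ exists and equals $Z_k-b_k$.
\end{lem}

\begin{proof}
Suppose that $w$ is a proper prefix and a suffix of a string. Then the overlaps of the string of size less than $|w|$ are exactly those of $w$. So the set of $n$-strings with an overlap of size $k$ is the disjoint union of $\{S_n=k\}$ and of the sets of strings that begin and end with $w$, where $S(w)=k$ and $|w|<n$. Indeed, $w$ is the shortest overlap of size larger than $k$.

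For each $w$, the probability of beginning and ending with $w$ tends to $\P(w)^2$, and it is at most $\P(w)$. By (\ref{basic}), an overlap of size $i$ has probability at most $C\rho^i$, uniformly in $n$, because the first $n-i$ letters determine the others. Dominated convergence ends the proof.
\end{proof}

The next lemma replaces $b_k$ by a sum over periodic words. It uses the theorem of Fine and Wilf \cite{FW}: a word of length at least $j+j'$ with periods $j$ and $j'$ has period $\gcd(j,j')$. That theorem is combined with M\"obius inversion, as it will be here, in \cite[Lemma 6]{HS}.

\begin{lem}\label{periodic}
For both kinds of source, $b_k=B_k(\C)+O(\rho^{3k})$ and $b_k=O(\xi^k)$.
\end{lem}

\begin{proof}
By (\ref{basic}), $Z_j\le C\rho^j$ and, for $J\ge0$,
\begin{equation}\label{tail}
\sum_{|u|>J}\P\big(u^{[k+|u|]}\big)^2\le C\xi^k\sum_{j>J}Z_j\le C\xi^k\rho^J .
\end{equation}
A word of length $k+j$ has $S(w)=k$ exactly when its least period is $j$. In that case $w=u^{[k+j]}$ with $u$ primitive of length $j$. Conversely, let $u$ be primitive of length $j\le k$. By the theorem of Fine and Wilf, $u^{[k+j]}$ has no period smaller than $j$. Now apply (\ref{tail}) with $J=k$ and with $J=0$.
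\end{proof}

The following sum is the origin of the scale $e^{-c\sqrt k}$.

\begin{lem}\label{laplace}
Let $\sigma=e^{-\alpha}$ and $y=e^{-\nu}$ lie in $(0,1)$. Writing $k=lj+r$ with $0\le r<j$, put
\[
\Phi_k(\sigma,y)=\sum_{j\ge1}\sigma^j\big[(j-r)y^l+ry^{l+1}\big].
\]
Then $W_k(\alpha,\nu)$ lies between two positive constants for large $k$, and
\[
\Phi_k(\sigma,y)\sim\frac{\sqrt\pi\,(1-y)^2}{y\,(\alpha\nu)^{5/4}}\,W_k(\alpha,\nu)\,k^{3/4}e^{-2\sqrt{\alpha\nu k}} .
\]
\end{lem}

\begin{proof}
Let $\psi$ be the $1$-periodic function equal to $e^{\nu t}(1-t+ty)$ on $[0,1]$. Then $1\le\psi\le e^\nu$, and its Fourier coefficients are
\[
\hat\psi(m)=\int_{-1}^1(1-|t|)\,e^{(\nu-2\pi\ii m)t}\,dt=\frac{(1-y)^2}{y\,(\nu-2\pi\ii m)^2} .
\]
One has $\Phi_k=\sum_jj\,e^{-\alpha j-\nu k/j}\psi(k/j)$. Put $J=\sqrt{\nu k/\alpha}$ and $t_j=(j-J)\sqrt{\alpha/j}$, so that $\alpha j+\nu k/j=2\sqrt{\alpha\nu k}+t_j^2$. Expanding $\psi$ gives
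\[
\Phi_k=\frac{J^{3/2}}{\sqrt\alpha}\,e^{-2\sqrt{\alpha\nu k}}\sum_{m\in\Z}\hat\psi(m)\,e^{4\pi\ii m\sqrt{\alpha k/\nu}}\,I_m ,
\]
where
\[
I_m=\sqrt{\alpha/J}\,\sum_{j\ge1}a_j\,e^{-2\pi\ii mj\alpha/\nu},\qquad a_j=\frac jJ\,e^{-(1-2\pi\ii m/\nu)t_j^2}.
\]

Set $a_j=0$ for $j\le0$, and consider the step function $t\mapsto a_{\lceil J+t\sqrt{J/\alpha}\rceil}$. As $k\to\infty$ it converges pointwise to $e^{-(1-2\pi\ii m/\nu)t^2}$. It is bounded by $C(1+|t|)e^{-|t|/C}$, so it also converges in $L^1$. If $m\alpha/\nu\in\Z$, it follows that $I_m\to\sqrt\pi\,(1-2\pi\ii m/\nu)^{-1/2}$. Convergence in $L^1$ also gives $\sqrt{\alpha/J}\sum_j|a_{j+1}-a_j|\to0$. So $I_m\to0$ for all other $m$, by summation by parts.

Since $|I_m|\le I_0$ and $\hat\psi$ is summable, we obtain the stated formula with $W_k+o(1)$ in place of $W_k$. The bounds $1\le\psi\le e^\nu$ show that the sum over $m$ lies between $I_0$ and $e^\nu I_0$. This gives the bounds on $W_k$.
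\end{proof}

The next lemma measures the effect of deleting all the letters below a given probability.

\begin{lem}\label{layer}
Consider an independent source and $0<p<\rho$. Let $\A=\{a:p_a>p\}$, and let $c\ge0$ be the number of letters of probability $p$. Then
\[
b_k=B_k(\A)+(c+o(1))\,\xi^k\Delta_k(p).
\]
\end{lem}

\begin{proof}
By Lemma \ref{periodic} it suffices to estimate $B_k(\C)-B_k(\A)$. We may assume that some letter of positive probability lies outside $\A$. Let $\D$ be the set of letters of probability $\rho$. Put $\sigma=d\xi$, $y=p^2/\xi$, $y_a=p_a^2/\xi$ and $y_*=y_{d+1}<1$. If $|u|=j$ and $k=lj+r$ with $0\le r<j$, then
\[
\P\big(u^{[k+j]}\big)^2=\xi^{k+j}\prod_{i\le r}y_{u_i}^{l+2}\prod_{i>r}y_{u_i}^{l+1}.
\]
We must sum this over the primitive words that contain a letter outside $\A$.

Consider first the words with one such letter and all other letters in $\D$. They are all primitive, and they contribute
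\[
\xi^k\sum_{a\notin\A}\frac{y_a}{d}\,\Phi_k(\sigma,y_a).
\]
The $y_a$ are summable, those smaller than $y$ are bounded away from $y$, and $\Phi_k$ is increasing in its second argument. By Lemma \ref{laplace}, the contribution is $(c+o(1))\xi^k\Delta_k(p)$.

Every remaining word has a letter outside $\A$ and, at another position, a letter outside $\D$. One has $\sum_{a\notin\A}y_a^{l+1}\le Cy^l$ and $\sum_{a\notin\D}y_a^{l+1}\le Cy_*^l$. So the remaining words of a given length $j\le k^{2/3}$ contribute at most
\[
C\xi^{k+j}j^2(yy_*)^l(d+Cy_*^l)^j\le C\xi^kk^2\sigma^j(yy_*)^l ,
\]
because $jy_*^l$ is bounded in this range. The sum over these $j$ is $O(\xi^kk^2\Phi_k(\sigma,yy_*))$. By (\ref{tail}), the longer words contribute $O(\xi^k\rho^{k^{2/3}})$. Both terms are $o(\xi^k\Delta_k(p))$.
\end{proof}

The last two lemmas are needed only for Markov sources. The first one adapts the argument of Erd\H{o}s \cite{Er}.

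\begin{lem}\label{table}
Fix positive integers $C_0,M,N$. For every sufficiently large prime $l$ there are $N$ consecutive integers $j\in(l,2l)$ such that no number $jl+h$ with $0<|h|\le M$ is a product of two positive integers at most $C_0l$.
\end{lem}

\begin{proof}
Fix $h\ne0$. It is enough to show that $jl+h$ is such a product for only $o(l)$ values of $j\in(l,2l)$. Fix a large $z$, let $p$ run over the primes up to $z$, and put
\[
L=\sum_p\frac1p,\quad Q=\prod_pp^2,\quad \omega(x)=\sum_p\mathbf 1_{p\mid x},\quad \Omega(x)=\omega(x)+\sum_p\mathbf 1_{p^2\mid x}.
\]
For $x$ uniform modulo $Q$, $\omega$ has mean $L$ and variance at most $L$, and $\Omega-\omega$ has mean less than $1$. Hence the $Q$-periodic sets $\{\Omega\ge3L/2\}$ and $\{\omega<3L/4\}$ have density $O(1/L)$.

Suppose that $jl+h=xx'$ with $x,x'\le C_0l$, where $l>\max(z,|h|)$. Since $\omega(x)+\omega(x')\le\Omega(xx')$, either $jl+h$ is in the first set, or one factor, say $x$, is in the second. The map $j\mapsto jl+h$ permutes the residues modulo $Q$, so the first case accounts for $O(l/L+Q)$ values of $j$. In the second case there are $O(l/L+Q)$ choices of $x$. Each is coprime to $l$ and at least $l/C_0$, so it divides $jl+h$ for at most $C_0+1$ values of $j$. The implied constants depend only on $C_0$. Let $l\to\infty$ and then $z\to\infty$.
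\end{proof}

The next lemma restricts the cancellation that can occur among sums like $\Phi_k$. Its proof leads to divisor sums, which do satisfy linear relations: for instance, $\sum_{jl=n}\sigma^jy^l$ is symmetric in $\sigma$ and $y$. We show that terms carrying a positive power of $j$ take no part in such relations.

\begin{lem}\label{key}
Let $\Y_0$ be a finite subset of $(0,y_*]$, where $y_*<1$. For $y\in\Y_0$ let $g_y(r,s)$, $r,s\ge0$, be a finite sum of products $a_1(r)a_2(s)$. Assume that each $a_i$ agrees for large arguments with an exponential polynomial $\bar a_i$ whose bases have modulus less than $1$. Writing $n=lj+r$ with $0\le r<j$, put
\[
G(n)=\sum_{j\ge1}\ \sum_{y\in\Y_0}y^l\,g_y(r,j-r).
\]
Fix $\sigma\in(0,1)$ and $y_0\in\Y_0$. Let $D(r,s)$ be the polynomial that multiplies $\sigma^r\sigma^s$ in the expression of $g_{y_0}$ for large $r,s$. Suppose that $G(n)=O(e^{-K\sqrt n})$, where
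\begin{equation}\label{K}
e^{-K}<y_0\,\sigma^{2\log y_0/\log y_*}.
\end{equation}
Then the polynomial $D(r,j-r)-y_0^{-1}D(r+j,-r)$ does not depend on $j$.
\end{lem}

\begin{proof}
\emph{Reduction to divisor sums.}
Let $\phi_j(n)$ be the $j$-th term of $G(n)$. Take $N_0\ge1$ such that all $a_i=\bar a_i$ from $N_0$ on. For $h\in\Z$ define, summing over all $y$ and all the products in $g_y$,
\[
\varphi_h(j,l)=\begin{cases}\sum y^l\,a_1(h)\,\bar a_2(j-h),&h\ge0,\\[2pt] \sum y^{l-1}\,\bar a_1(j+h)\,a_2(-h),&h<0.\end{cases}
\]
Then $\phi_j(jl+h)=\varphi_h(j,l)$ for $l\ge1$ and $j\ge|h|+N_0$.

Let $\tau$ be the shift on sequences. Choose a polynomial $R(x)=\sum_iR_ix^i$, with $R_0\ne0$, such that $R(\tau)$ annihilates $r\mapsto\bar a_1(r)\bar a_2(j-r)$ for every $j$ and every product. Put
\[
E_h=\sum_iR_i\,\varphi_{h+i},\qquad M=N_0+\deg R .
\]
Then $E_h=0$ for $|h|>M$. Each $E_h(j,l)$ is a linear combination of terms $j^m\eta^jy^l$, with $|\eta|<1$ and $y\in\Y_0$. So $|E_h(j,l)|\le Ce^{-\delta(j+l)}$ for $j,l\geq1$ and some $\delta>0$.

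Let $n>M$ and $j>2M$. If $n=jl+h$ with $|h|\le M$, then $R(\tau)\phi_j(n)=E_h(j,l)$. If $n$ has no such form, then $R(\tau)\phi_j(n)=0$. For each $j\le2M$, both $\phi_j(n)$ and the terms $E_h(j,l)$ with $jl=n-h$ are exponentially small in $n$. Therefore
\begin{equation}\label{divisor}
\sum_{|h|\le M}\ \sum_{j'l'=n-h}E_h(j',l')=O\big(e^{-K\sqrt n}\big).
\end{equation}

\emph{Separation of the sums.}
Fix $h_0$ with $|h_0|\le M$, and an integer $C_0\ge2$ with $\delta C_0>K$. Let $l$ be a large prime. Let $j\in(l,2l)$ be one of the integers given by Lemma \ref{table}, with $2M$ in place of $M$. Apply (\ref{divisor}) at $n=jl+h_0\ge l^2$.

The terms with $\max(j',l')>C_0l$ add up to $O(e^{-Kl})$. By the choice of $j$, all other terms have $h=h_0$ and $j'l'=jl$. Since $l$ is prime and does not divide $j$, we get
\[
X_l(j):=\sum_{c\le C_0}\mathbf 1_{c\mid j}\big[E_{h_0}(j/c,cl)+E_{h_0}(cl,j/c)\big]=O(e^{-Kl}).
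\]
The identity $\mathbf 1_{c\mid j}\,\eta^{j/c}=c^{-1}\sum_{\zeta^c=\eta}\zeta^j$ shows that $X_l$ is an exponential polynomial in $j$. Its bases and degrees lie in finite sets independent of $l$. The bound holds at $N$ consecutive values of $j$, with $N$ as in (V). Apply (V) to the corresponding translate of $X_l$ and translate back. For $0<\eta<1$, the coefficient of $j^m\eta^j$ in $X_l$ is then $O(l^N\eta^{-2l}e^{-Kl})$.

Fix $m\ge1$. Let $\epsilon(\eta,y)$ be the coefficient of $j^m\eta^jy^l$ in $E_{h_0}$, taken to be zero if $y\notin\Y_0$. The terms $E_{h_0}(cl,j/c)$ contain no positive power of $j$. So, for all large primes $l$,
\[
\sum_{c\le C_0}c^{-m-1}\sum_y\epsilon(\eta^c,y)\,y^{cl}=O\big(l^N\eta^{-2l}e^{-Kl}\big).
\]
The left side is a finite combination of powers $z^l$ with $z>0$, and its largest non-zero term dominates. Hence
\begin{equation}\label{coef}
\sum_{c\le C_0}c^{-m-1}\epsilon(\eta^c,z^{1/c})=0\qquad\text{whenever }z\eta^2>e^{-K}.
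\end{equation}
Suppose that $\epsilon(\sigma,y_0)\ne0$. Let $c_0$ be the largest positive integer with $\epsilon(\sigma^{c_0},y_0^{1/c_0})\ne0$. It exists and is at most $\log y_0/\log y_*$, since $\Y_0\subset(0,y_*]$. By (\ref{K}), we may apply (\ref{coef}) with $\eta=\sigma^{c_0}$ and $z=y_0^{1/c_0}$. The term $c=1$ is then the only non-zero one, a contradiction. So $\epsilon(\sigma,y_0)=0$, for every $h_0$.

\emph{Conclusion.}
Let $\chi(h)$ be the coefficient of $j^m\sigma^jy_0^l$ in $\varphi_h$. We have shown that $R(\tau)\chi=0$ on all of $\Z$. So $\chi$ is a single exponential polynomial on $\Z$. Reading it at $h\ge N_0$, its part with base $1$ is the coefficient of $j^m$ in $D(h,j-h)$. Reading it at $h\le-N_0$, the same part is the coefficient of $j^m$ in $y_0^{-1}D(j+h,-h)$. These two polynomials in $h$ are therefore equal, for every $m\ge1$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{expansion}}

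Let $\D$ be the set of letters of probability $\rho$. The number of primitive words of length $j$ over $\D$ is $\sum_{f\mid j}\mu(f)d^{j/f}$. Thus
\[
B_k(\D)=\xi^k\sum_{u\text{ primitive over }\D}\xi^{|u|}=\xi^k\sum_{f\ge1}\mu(f)\sum_{j\ge1}(d\xi^f)^j=\Lambda\xi^k .
\]
In particular $\Lambda$ is positive and, for fixed $\rho$, strictly increasing in $d$. Since $Z_k=m_2^k$, part a) follows from Lemmas \ref{limit} and \ref{periodic}. Part b) follows from Lemma \ref{layer} with $p=p_{d+1}$, for which $\A=\D$. \qed

\subsection{Proof of Theorem \ref{iid}}

Since $m_2>\rho^2$, one has $q_k\sim m_2^k$. This settles the case $m_2\ne m_2'$. If $m_2=m_2'$, then $q_k'-q_k=b_k-b_k'$.

In case a), either $\rho'<\rho$, or $\rho'=\rho$ and $d'<d$. By Theorem \ref{expansion}, the limit is $\Lambda$ or $\Lambda-\Lambda'$ respectively, and it is positive.

In case b), the two sources have the same list of probabilities larger than $p_i$. So they have the same $\rho$, $d$ and $\Delta_k(p_i)$, and the same $B_k(\A)$ for $\A=\{a:p_a>p_i\}$. Apply Lemma \ref{layer} to both sources with $p=p_i$ and subtract. \qed

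\subsection{Proof of Theorem \ref{markov}}

\emph{Step 1: normalization.}
Let $V(a)$ be the maximum, over the finite paths starting at $a$, of the product of $P^2/\xi$ along the path. The empty path is allowed. By the definition of $\rho$, $1\le V(a)<\infty$. Put
\[
y(a,b)=\frac{P(a,b)^2\,V(b)}{\xi\,V(a)}\in[0,1].
\]
For $\beta>0$ let $Y_\beta=(y(a,b)^\beta)$, and let $\lambda(\beta)$ be its Perron eigenvalue. Then $m_{2\beta}=\xi^\beta\lambda(\beta)$. Write
\[
Y_\beta=A+\sum_{0<y<1}y^\beta A_y ,
\]
a finite sum in which $A$ and the $A_y$ have entries $0$ and $1$. Let $d$ now denote the spectral radius of $A$. Along a cycle that attains $\rho$ all the $y(a,b)$ equal $1$, so $d\ge1$.

Call the source \emph{flat} if $Y_\beta=A$. In that case $\lambda(\beta)=\lambda(1/2)=1/\rho$, so $m_t=\rho^{t-1}$. Otherwise, by the Perron--Frobenius theorem, $\lambda(\beta)$ decreases strictly to $d$, and $m_2<\xi\lambda(1/2)=\rho$. The same theorem gives $Z_k\asymp m_2^k$. It also gives $m_2>\xi$, because the graph of the chain is not a single cycle.

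By Lemmas \ref{limit} and \ref{periodic}, $q_k\asymp m_2^k$ for large $k$, so (\ref{hyp}) implies $m_2=m_2'$. If the first source is flat, then $\rho=m_2'\le\rho'\le\rho$. So the second one is flat with $\rho'=\rho$, and the theorem holds.

If $\rho'=\rho$, we label the sources so that $d\ge d'$. By the previous paragraph, we may assume that the first source is not flat. If $\rho'<\rho$, then $b_k'/\xi^k$ is exponentially small. In that case the quantities $\gamma_y',L',G',\Gamma_y',U_\beta'$ below are all to be read as zero, and $A'$ is ignored. Put $\sigma=d\xi\le m_2<1$.

\medskip
\emph{Step 2: expansion of $b_k$.}
The \emph{weight} of a path is the product of the $y(a,b)$ along it. Let $\Y$ be the multiplicative semigroup generated by the positive numbers among the $y(a,b)$ and $y'(a,b)$. It has finitely many elements above any positive level. Let $y_*$ be its largest element below $1$.

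Let $N_y(r)$ be the matrix that counts the paths of $r$ steps and weight $y$ with given endpoints. Thus $Y_\beta^r=\sum_{y\in\Y}y^\beta N_y(r)$. Let $F$ and $H$ be the diagonal matrices with entries $\P(a)^2V(a)$ and $1/V(a)$. Then
\begin{gather}
\tr\big[FY_{\beta+1}^rHY_\beta^s\big]=\sum_{y\in\Y}y^\beta\gamma_y(r,s),\notag\\
\gamma_y(r,s)=\sum_{y_1y_2=y}y_1\tr\big[FN_{y_1}(r)HN_{y_2}(s)\big]\ge0 .\label{gamma}
\end{gather}

Put $k=n+1$. By M\"obius inversion, which (\ref{tail}) justifies,
\[
B_k(\C)=\sum_{f\ge1}\mu(f)\sum_{j\ge1}\sum_{|v|=j}\P\big(v^{[k+fj]}\big)^2 .
\]
Write $n=lj+r$ with $0\le r<j$. The word $v^{[k+fj]}$ starts at $v_1$ and ends at $v_{r+1}$. It uses the first $r$ transitions of the cycle $v$ exactly $l+f+1$ times, and the others $l+f$ times. So the sum over $v$ is $\xi^{n+fj}\tr[FY_{l+f+1}^rHY_{l+f}^{j-r}]$. By Lemma \ref{periodic},
\begin{equation}\label{series}
\xi^{-n}b_{n+1}=\sum_{y\in\Y}\sum_{f\ge1}\sum_{j\ge1}\mu(f)\,\xi^{fj}\,y^{l+f}\,\gamma_y(r,j-r)+O(\rho^n).
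\end{equation}

Since $Y_2\le Y_1$ entrywise,
\[
\xi^j\sum_yy\,\gamma_y(r,j-r)\le C\xi^j\tr Y_1^j\le C\rho^j .
\]
So the series converges absolutely. Moreover, for $0<\varepsilon<1$ and $f_0\ge0$, the terms with $y\le\varepsilon$ and $f>f_0$ have total absolute value at most
\begin{equation}\label{trunc}
C\sum_{j\geq 1}\rho^{(2f_0+1)j}\varepsilon^{\lfloor n/j\rfloor}
=O\Big(e^{-\sqrt{(2f_0+1)\,n\log\rho\,\log\varepsilon}}\Big),
\end{equation}
by Lemma \ref{laplace}.

Let $L(n)$ be the part of the series with $y=1$, and let $G(n)$ be the rest. Then $L$ is a uniform limit of periodic sequences, and $G(n)\to0$ by (\ref{trunc}). Lemma \ref{limit} and (\ref{hyp}) give, for every $K$,
\[
\xi^{-n}(Z_{n+1}-Z_{n+1}')-(L-L')(n)=(G-G')(n)+O\big(e^{-K\sqrt n}\big).
\]
The first term on the left is an exponential polynomial for large $n$, and the identity shows that it is bounded. By (V), applied to its translates, it is a trigonometric polynomial plus an exponentially small sequence. An almost periodic sequence that tends to zero vanishes identically. So the whole left side is exponentially small, and
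\begin{equation}\label{small}
(G-G')(n)=O\big(e^{-K\sqrt n}\big)\qquad\text{for every }K .
\end{equation}

\medskip
\emph{Step 3: an identity for each weight.}
Cut a path at its transitions of weight less than $1$. For large $|z|$ this gives
\[
\sum_{r\ge0}\frac{N_y(r)}{z^{r+1}}=\sum_{\substack{m\ge0,\ y_i<1\\y_1\cdots y_m=y}}(z-A)^{-1}A_{y_1}(z-A)^{-1}\cdots A_{y_m}(z-A)^{-1}=:\mathcal R_y(z).
\]
The sum on the right is finite. So $N_y(r)$ is the sum of the residues of $z^r\mathcal R_y(z)$. For large $r$ it is an exponential polynomial whose bases are eigenvalues of $A$. The residue at $d$ is $d^r\hat N_y(r)$, where $\hat N_y$ is a polynomial.

Let $\Gamma_y(r,s)$ be the polynomial obtained from (\ref{gamma}) on replacing $N$ by $\hat N$. Define $\Gamma_y'$ in the same way for the second source, taking residues at the same point $d$. Put $D_y=\Gamma_y-\Gamma_y'$. We claim that for every $y\in\Y$ with $y<1$,
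\begin{equation}\label{jump}
D_y(r,j-r)-y^{-1}D_y(r+j,-r)\quad\text{does not depend on }j .
\end{equation}

Fix such a weight $y_0$, and choose $K$ satisfying (\ref{K}). By (\ref{trunc}) we can choose $\varepsilon<y_0$ and $f_0\ge1$ so that two groups of terms of $G-G'$ contribute $O(e^{-K\sqrt n})$: those with $y\le\varepsilon$, and those with $y\le y_*$ and $f>f_0$. By (\ref{small}), the remaining terms also add up to $O(e^{-K\sqrt n})$. They form a sum as in Lemma \ref{key}, with
\[
g_y(r,s)=\sum_{f\le f_0}\mu(f)\,y^f\,\xi^{f(r+s)}\,(\gamma_y-\gamma_y')(r,s),\qquad\varepsilon<y<1 .
\]
The bases have the form $\xi^f\eta$, with $\eta$ an eigenvalue of $A$ or $A'$, so that $|\eta|\le d$. They have modulus at most $\sigma$, and they equal $\sigma$ only for $f=1$ and $\eta=d$. So the polynomial $D$ of Lemma \ref{key} is $y_0D_{y_0}$, and (\ref{jump}) follows.

\medskip
\emph{Step 4: summation over the weights.}
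Take a small closed disc centred at $d$ that contains neither $0$ nor any eigenvalue of $A$ or $A'$ other than $d$. Choose $\beta_0$ large enough that, for $\beta\ge\beta_0$, the number $\lambda(\beta)$ is inside the disc and the Neumann series
\[
(z-Y_\beta)^{-1}=\sum_{y\in\Y}y^\beta\,\mathcal R_y(z)
\]
converges absolutely and uniformly on its boundary. We require the same convergence for the second source. Integrating along the boundary, for $r\in\Z$,
\[
U_\beta(r):=\frac1{2\pi\ii}\oint(z/d)^r(z-Y_\beta)^{-1}\,dz=\sum_{y\in\Y}y^\beta\hat N_y(r).
\]
This is an exponential polynomial in $r$. Its bases are the eigenvalues of $Y_\beta$ inside the disc, divided by $d$. The coefficient of $(\lambda(\beta)/d)^r$ is the Perron projection $\Pi_\beta$, whose entries are positive. Put
\[
\Psi_\beta(r,s)=\tr\big[FU_{\beta+1}(r)HU_\beta(s)\big]-\tr\big[F'U'_{\beta+1}(r)H'U'_\beta(s)\big].
\]
Then $\Psi_\beta=\sum_yy^\beta D_y$ on $\Z^2$. Recall that $D_1$ is a polynomial. By (\ref{jump}), for $\beta\ge\beta_0+1$ and each fixed $r\in\Z$,
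\begin{equation}\label{descent}
\Psi_\beta(r,j-r)-\Psi_{\beta-1}(r+j,-r)\quad\text{is a polynomial in }j .
\end{equation}

\medskip
\emph{Step 5: comparison of the spectra.}
Say that $(\eta_1,\eta_2)$ \emph{occurs at level} $\beta$ if $\eta_1^r\eta_2^s$ has a non-zero polynomial coefficient in $\Psi_\beta(r,s)$. Suppose that it does, with $1<\eta_1<\eta_2$ and $\beta\ge\beta_0+1$. It contributes a term with exponential factor $(\eta_1/\eta_2)^r\eta_2^j$ to (\ref{descent}). As $\eta_2\ne1$, this term must be cancelled. The only pair that can cancel it is $(\eta_2,\eta_2^2/\eta_1)$, at level $\beta-1$. So this pair occurs at level $\beta-1$. It satisfies the same inequalities, and the ratio of its entries is again $\eta_1/\eta_2$.

Fix $\beta_1\ge\beta_0$, let $\beta\in\beta_1+\mathbb N$, and consider the pair
\[
\big(\lambda(\beta+1)/d,\ \lambda(\beta)/d\big).
\]
It satisfies the above inequalities, because the first source is not flat. If it occurs at level $\beta$, we can descend to level $\beta_1$. Then $\lambda(\beta+1)/\lambda(\beta)$ is the ratio of one of the finitely many pairs that occur at level $\beta_1$. But this ratio is less than $1$ and tends to $1$ as $\beta\to\infty$. So for all large $\beta\in\beta_1+\mathbb N$ the pair does not occur.

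The first source contributes this pair with the coefficient $\tr[F\Pi_{\beta+1}H\Pi_\beta]>0$. So the second source must contribute it too. In particular $U_\beta'\ne0$, which forces $\rho'=\rho$ and $d'=d$. Moreover $\lambda(\beta)$ is an eigenvalue of $Y_\beta'$, so that
\[
d'<\lambda(\beta)\le\lambda'(\beta).
\]
Thus the second source is not flat either, and the two sources may exchange roles. We conclude that $\lambda(\beta)=\lambda'(\beta)$ for all large $\beta\in\beta_1+\mathbb N$.

Since $\beta_1$ is an arbitrary large real number, the real analytic functions $m_t$ and $m_t'$ agree at uncountably many points. Hence they are equal. \qed

\section{Non-identifiability}

We end with three limitations. Theorem \ref{iid} needs infinitely many values of $k$. In Theorem \ref{markov} the chain itself cannot be recovered, and no single value of $K$ in (\ref{hyp}) is sufficient for all sources.

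\begin{prop}
\leavevmode
\begin{itemize}
\item[a)] For every finite set $I$ of non-negative integers there are independent sources $\theta\ne\theta'$ on $|I|+2$ letters with $q_k=q_k'$ for all $k\in I$.
\item[b)] There are two Markov sources, neither a relabelling of the other, for which $S_n$ has the same law for every $n$.
\item[c)] For every $K>0$ there are two independent sources on five letters, with $\rho=\rho'=1/2$ and different Shannon entropies, such that $q_k-q_k'=O(\rho^{2k}e^{-K\sqrt k})$.
\end{itemize}
\end{prop}

\begin{proof}
a) The probability vectors with $p_1>\dots>p_{|I|+2}>0$ form an open set of dimension $|I|+1$. The series $b_k$ converges locally uniformly there, so $\theta\mapsto(q_k)_{k\in I}$ is continuous. By invariance of domain it is not injective.

b) Reversing a word does not change $S$. So $S_n$ has the same law for a stationary chain and for its time reversal. Take
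\[
P=\begin{pmatrix}1/2&1/2&0\\0&2/3&1/3\\1/4&0&3/4\end{pmatrix}.
\]
The reversed chain has the same three distinct diagonal entries, so only the identity could relabel one chain into the other. But the reversed chain forbids the transition $1\to2$.

c) For $0<\varepsilon<1/38$ take
\[
\theta=\big(\tfrac12,\ \tfrac12-12\varepsilon,\ 7\varepsilon,\ 3\varepsilon,\ 2\varepsilon\big),\qquad
\theta'=\big(\tfrac12,\ \tfrac12-12\varepsilon,\ 6\varepsilon,\ 5\varepsilon,\ \varepsilon\big).
\]
Then $m_2=m_2'$, because $49+9+4=36+25+1$. The entropies differ, because $7^73^32^2\ne6^65^5$. By Theorem \ref{iid} b), $q_k'-q_k$ has the order of
\[
4^{-k}\,k^{3/4}\exp\Big(-4\sqrt{k\,\log2\,\log\tfrac1{14\varepsilon}}\,\Big).
\]
It suffices to take $\varepsilon$ small.
\end{proof}

\end{document}
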